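\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\bi}{{\bar\imath}}
\newcommand{\bj}{{\bar\jmath}}
\newcommand{\bk}{{\bar k}}

\title{A simpler compact linear program for 2SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avis and Tiwary showed that one optimization over an explicit polyhedron with
$O(n^3)$ variables and constraints decides any 2SAT formula on $n$ variables.
We give a short proof from first principles, which also lowers the size to
$O(n^2)$. Two vertex potentials take the place of their $2n$ flows, and no
integrality theorem is needed. When the formula is satisfiable, an assignment is
obtained by comparing coordinates of any optimum solution. We also deduce their
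theorem for the original flow formulation.
\end{abstract}

\section{Introduction}
\label{intro}

Let $\phi$ be a conjunction of clauses over boolean variables $x_1,\dots,x_n$,
each clause being the disjunction of two literals. The 2SAT problem asks whether
some truth assignment satisfies every clause. Aspvall, Plass and
Tarjan~\cite{APT} solved it in linear time by computing the strong components of
a directed graph. This note is about solving it with a single linear program (LP)
$\max\{c_\phi^Ty : Ay\le b\}$, in which $A$ and $b$ depend only on $n$.
Following Avis and Tiwary~\cite{AT}, such an LP is \emph{compact} when
(a)~$A$ has polynomially many rows and columns,
(b)~$c_\phi$ can be computed from $\phi$ in $O(\log n)$ space, and
(c)~the answer can be computed from an optimum solution in $O(\log n)$ space.

The natural polytope for 2SAT has superpolynomial extension
complexity~\cite{AT15,AT}, so a compact LP has to come from elsewhere. The general
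compiler of Avis et al.~\cite{ABTW} yields one with $O(n^4\log n)$ constraints.
The main theorem of~\cite{AT} gives an explicit one, with $O(n^3)$ variables and
constraints, together with a certificate for either answer. Its proof, the only
earlier one that we know, sends a separate flow from each literal to its negation.
It uses total unimodularity to force the optimum onto the right face, takes as
known that an unsatisfiable formula has a literal in the same strong component as
its negation, and builds a satisfying assignment by an iterative labelling.

The proof given here needs none of these three steps and quotes no result. We find
the optimum by adding constraints along two paths and exhibiting one feasible
point. A chain of four inequalities then gives both the satisfiability criterion
and the assignment. The LP has only $O(n^2)$ variables and constraints.

Several ingredients are borrowed. The implication graph, the criterion just
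mentioned, and the idea of choosing truth values by a topological order of the
strong components are in~\cite{APT}. Cook and Luby~\cite{CL} computed an assignment
in parallel from reachability information. Encoding $\phi$ by penalties in the
objective is taken from~\cite{AT}. It is well known that a nearly monotone
potential is nearly constant on a strong component; see for example
\cite[Section~6.3]{BCK}. Freund, Roundy and Todd~\cite{FRT} find all implicit
equations of a linear system by one LP. Applied to monotone potentials, their
method marks the edges inside strong components, but does not name the component
of each vertex. The device that we have not seen before is a second potential
which makes the LP output these names.

Section~\ref{2sat} contains the formulation and its complete proof. In
Section~\ref{flows} we derive the statement of~\cite{AT} for their own LP and
mention two open problems.

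\section{2SAT}
\label{2sat}

Number the literals $x_1,\dots,x_{2n}$, with $x_{n+i}=\bar x_i$ for $i\le n$, and
let $\bi$ be the index of the negation of $x_i$. Clauses $x_i\vee x_i$ are allowed,
and the trivial clauses $x_i\vee x_\bi$ are ignored throughout. The
\emph{implication graph} $G$ of $\phi$ has vertices $1,\dots,2n$, and its edge set
$E$ consists of the directed edges $(\bi,j)$ and $(\bj,i)$ for the clauses
$x_i\vee x_j$ of $\phi$. Two vertices lie in the same \emph{strong component} if
each can be reached from the other. Let $\ell(i)$ be the smallest vertex in the
strong component of $i$.

The idea is that a function $q$ on the vertices is constant on strong components
exactly when there is a function $p$ such that neither $p$ nor $p+q$ decreases
along any edge. The largest such $q$ with $q_i\le i$ for all $i$ is $\ell$. To make
the constraints independent of $\phi$ we write them for all ordered pairs $i\ne j$,
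with a slack $s_{ij}$. Thus $S_n$ is the polyhedron of all $(p,q,s)$ such that, for
distinct $i,j\in\{1,\dots,2n\}$,
\begin{align}
p_i &\le p_j+s_{ij}, \label{one}\\
p_i+q_i &\le p_j+q_j+s_{ij}, \label{two}\\
q_i &\le i, \qquad s_{ij}\ge 0. \label{three}
\end{align}
It has $4n^2+2n$ variables and $12n^2-4n$ inequalities. The objective charges for
slack on the edges of $G$:
\begin{equation}
\label{lp}
\max\ z=\sum_{i=1}^{2n}q_i-(4n+1)\sum_{(i,j)\in E}s_{ij},
\qquad (p,q,s)\in S_n .
\end{equation}

\begin{lem}
\label{components}
The LP \eqref{lp} has an optimum solution. Every optimum solution has
$q_i=\ell(i)$ for all $i$ and $s_{ij}=0$ for all $(i,j)\in E$.
\end{lem}

\begin{proof}
Take any feasible point and put $\sigma=\sum_{(i,j)\in E}s_{ij}\ge0$. Fix $i$ and
let $k=\ell(i)$. Adding \eqref{two} along a simple path from $i$ to $k$, and
\eqref{one} along a simple path from $k$ to $i$, gives
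\[
p_i+q_i\le p_k+q_k+\sigma \qquad\text{and}\qquad p_k\le p_i+\sigma .
\]
Hence $q_i\le q_k+2\sigma\le \ell(i)+2\sigma$, and summing over $i$ gives
$z\le\sum_i\ell(i)-\sigma$. So $z\le\sum_i\ell(i)$, and equality forces first
$\sigma=0$ and then $q_i=\ell(i)$ for all $i$.

To attain equality, set $q_i=\ell(i)$ and $p_i=2n\,r(i)$, where $r(i)$ counts the
vertices from which $i$ can be reached, including $i$ itself. Along an edge inside
a strong component neither $p$ nor $q$ changes. Along any other edge $r$ strictly
increases, so $p$ rises by at least $2n$ while $q$ falls by less than $2n$. We may
therefore take $s_{ij}=0$ on $E$, and $s_{ij}=4n^2$ suffices for all other pairs.
\end{proof}

Write $\prec$ for the lexicographic order on pairs of real numbers.

\begin{thm}
\label{main}
Let $\phi$ be a 2SAT formula on $n$ variables and let $(p,q,s)$ be any optimum
solution of \eqref{lp}.
\begin{enumerate}
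\item[\rm(i)] If $q_i=q_\bi$ for some $i$, then $\phi$ is unsatisfiable. For this
$i$, the graph $G$ has paths from $i$ to $\bi$ and back, which form a certificate.
\item[\rm(ii)] Otherwise $\phi$ is satisfied by making $x_i$ true exactly when
$(p_\bi,q_\bi)\prec(p_i,q_i)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The two paths exist because $\ell(i)=\ell(\bi)$ by Lemma~\ref{components}. A
satisfying assignment that makes the tail of an edge true also makes its head true.
It would therefore give $x_i$ and $x_\bi$ the same value, which is impossible.

(ii) Put $u_i=(p_i,q_i)$. Since $u_i\ne u_\bi$, the rule makes exactly one of
$x_i,x_\bi$ true. On an edge $(i,j)$ we have $s_{ij}=0$, so $p_i\le p_j$ by
\eqref{one}, and if $p_i=p_j$ then $q_i\le q_j$ by \eqref{two}. That is,
$u_i\preceq u_j$. If both literals of a clause $x_i\vee x_j$ were false, its edges
$(\bi,j)$ and $(\bj,i)$ would give the contradiction
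\[
u_i\prec u_\bi\preceq u_j\prec u_\bj\preceq u_i . \qedhere
\]
\end{proof}

The objective coefficient of $s_{ij}$ is found by scanning $\phi$ for the clause
$x_\bi\vee x_j$, and the test $q_i=q_\bi$ compares integers between $1$ and $2n$.
Each takes $O(\log n)$ space. Hence \eqref{lp} is an explicit compact LP for 2SAT
with $O(n^2)$ variables and constraints, as claimed.

If a bounded polyhedron is preferred, every variable may be confined to $[0,4n^2]$,
since the point built in Lemma~\ref{components} lies in this box. The paths in~(i)
can be written out by two searches of $G$, while the assignment in~(ii) is read from
the solution without looking at $\phi$ again. This reading is not a linear map, so
it does not conflict with the lower bounds on extension complexity.

\section{Connections to multicommodity flows and open problems}
\label{flows}

Theorem~3 of~\cite{AT} is phrased in terms of a particular flow LP. That statement
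follows from Section~\ref{2sat} by looking at one cut, again without total
unimodularity. For each $k=1,\dots,2n$ their LP has a flow $f^k$ from $k$ to $\bk$
in the complete directed graph. We write $v_k$ for its value, which they denote by
$f^k_{t_kx_k}$. With $\delta$ the Kronecker symbol, the constraints are
\[
\sum_{j\ne i}\bigl(f^k_{ij}-f^k_{ji}\bigr)=(\delta_{ik}-\delta_{i\bk})\,v_k
\quad(i=1,\dots,2n),\qquad f^k\ge0,\qquad 0\le v_k\le1,
\]
and the objective is
\[
\max\ \sum_{k=1}^{2n}\bigl(v_k-(2n+1)\pi_k\bigr),\qquad\text{where}\quad
\pi_k=\sum_{(x_i\vee x_j)\notin\phi}\bigl(f^k_{\bi j}+f^k_{\bj i}\bigr).
\]
The variables occurring in $\pi_k$ are precisely the $f^k_{ij}$ with
$(i,j)\notin E$.

\begin{pro}[Avis and Tiwary~\cite{AT}]
The flow LP has an optimum solution. For any such solution, $\phi$ is unsatisfiable
exactly when $v_k=v_\bk=1$ for some $k$. In that case $f^k$ and $f^\bk$ contain
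paths of $G$ from $k$ to $\bk$ and back. Otherwise, making $x_k$ false whenever
$v_k=1$ extends explicitly to a satisfying assignment.
\end{pro}

\begin{proof}
Adding the equations for $f^k$ over a vertex set $R$ shows:
\begin{equation}
\label{cut}
\text{if $k\in R$ and $\bk\notin R$, then at least $v_k$ units of $f^k$ leave $R$.}
\end{equation}
The flows share no constraint, so each term $v_k-(2n+1)\pi_k$ is maximized
separately. If $G$ has a path from $k$ to $\bk$, a unit flow on it attains the upper
bound $1$, so every optimum has $v_k=1$ and $\pi_k=0$. If not, apply \eqref{cut} to
the set of vertices reachable from $k$ in $G$ to get $\pi_k\ge v_k$. The term is
then at most $-2n\pi_k$ and the zero flow attains $0$, so every optimum has
$v_k=\pi_k=0$. Thus $v_k=v_\bk=1$ if and only if $\ell(k)=\ell(\bk)$, and the
criterion follows from Lemma~\ref{components} and Theorem~\ref{main}.

If $v_k=1$, the support of $f^k$ lies in $E$ because $\pi_k=0$. It contains a path
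from $k$ to $\bk$, since otherwise the vertices reachable from $k$ in the support
would violate \eqref{cut}. If $\phi$ is satisfiable, make $x_i$ true exactly when
$(r(\bi),\ell(\bi))\prec(r(i),\ell(i))$. This satisfies $\phi$ by
Theorem~\ref{main}(ii), applied to the point built in Lemma~\ref{components}. It
makes $x_k$ false whenever $v_k=1$, as $x_k$ then implies its own negation.
\end{proof}

The last step consults $G$, as does the labelling procedure of~\cite{AT}. For the
flow LP this cannot be avoided. The zero flow is optimal for both
$(x_1\vee x_2)\wedge(\bar x_1\vee\bar x_2)$ and
$(x_1\vee\bar x_2)\wedge(\bar x_1\vee x_2)$, and these formulas have no satisfying
assignment in common.

We leave two questions. The size of \eqref{lp} is proportional to the number of
possible clauses, and we do not know whether a compact LP with $o(n^2)$ variables
and constraints exists. Also, both \eqref{lp} and the flow LP give their answer
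through the optimum solution. Is there an equally simple LP of quadratic size whose
optimum value alone decides 2SAT, as happens in the weak extended formulations
of~\cite{ABTW}?

\end{document}
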